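# Exact Profile Inference with Integer Counts Is Undecidable at Treewidth Two

Claude

*Autonomous unpublished manuscript*

Profile inference turns sampled basic block counts and predicted branch probabilities into a consistent execution profile. He, Mestre, Pupyrev, Wang, and Yu formalized the task as the Profile Inference Problem (PIP): find a connected integer flow that best fits the samples and, subject to that, best fits the probabilities. They proved that PIP is APX-hard and proposed exploiting the small treewidth of goto-free programs.

We show that no algorithm solves PIP exactly, whatever its running time. This holds for goto-free functions with one loop and treewidth two, in which all branches are predicted uniformly, the samples are consistent, and every block is either unsampled or has sample count 0 or 1. It is undecidable whether such an instance has an optimal profile. Even when one is promised to exist, it cannot be computed, and its counts have no computable bound. In contrast, the branch objective can be approximated to any additive error in exponential time. On general acyclic instances, a sufficiently small linear additive error is NP-hard to achieve.

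CCS Concepts: • **Software and its engineering** → *Compilers*; • **Theory of computation** → **Computability**.

Additional Key Words and Phrases: profile-guided optimizations, network flows, treewidth, Hilbert's tenth problem

## 1 INTRODUCTION

An optimizing compiler makes better decisions when it knows how often each block and each jump is executed. In data centers this knowledge comes from hardware sampling, which is cheap but imperfect. Some counts are wrong, and some blocks, called *dangling*, receive no count at all. The compiler therefore repairs the profile before using it, and relies on static branch prediction to fill the gaps.

He et al. [2022] model this repair as an optimization problem, PIP, and designed the algorithm `profi` in LLVM around it. The model has a primary objective for block counts and a secondary objective for branch probabilities. Their hardness theorem concerns the primary objective and uses unrestricted graphs. Since goto-free programs in many languages have constant treewidth [Thorup 1998], they suggest studying PIP parameterized by treewidth.

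We show that this direction cannot lead to an exact algorithm. Together with dangling blocks, the secondary objective expresses Hilbert's tenth problem at treewidth two. A single `if/else` whose arms rejoin already has that treewidth.

### 1.1 Main Challenges

Three features of PIP stand in the way of a reduction.

- A Diophantine equation couples many unknowns, whereas the parts of a graph of treewidth two communicate through very few counts. In our construction they share just one integer.
- PIP has no polynomial constraints. Its objective is a sum of absolute deviations, each with coefficient one. We need terms of both signs, and we obtain the positive ones from the fact that an odd count cannot be split evenly.
- Branch probabilities are only preferences. A solution may ignore the intended splits, at a price that tends to zero as the counts grow. We must ensure that the gain is smaller still.

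### 1.2 Our Contributions

Call an instance *plain* if it satisfies the following conditions.

1. Its graph has treewidth at most two and is the control-flow graph of a goto-free function with one loop.
2. The entry has sample count 1, and every other block is dangling or has sample count 0 or 1.
3. At every branch, all successors have the same predicted probability.
4. Some valid profile agrees with all sample counts.

All our results are for integer counts.

- We prove that it is undecidable whether a plain instance has an optimal solution (Theorem 4.4).
- For plain instances that do have an optimal solution, no algorithm finds one, and no algorithm decides whether a given solution is optimal. No computable function of the number of blocks bounds the counts needed (Theorem 4.5).
- We identify what causes undecidability. A finite search solves PIP if the entry is sampled and every cycle contains a sampled block (Theorem 5.1). Neither condition can be dropped: the results above also hold for loop-free functions with a dangling entry (Corollary 4.6).
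- On every instance, one can optimize the primary objective exactly and the secondary one to any additive error $\varepsilon>0$ in exponential time (Theorem 5.1). Achieving error $\delta|V|$, for some constant $\delta>0$, is NP-hard on acyclic graphs with unrestricted treewidth and probabilities (Theorem 5.2).

Section 2 recalls the model. Section 3 contains the algebraic part of the reduction, and Section 4 realizes it in a control-flow graph. Section 5 treats approximation. Related work and open questions appear in Sections 6 and 7.

## 2 THE PROFILE INFERENCE PROBLEM

### 2.1 Earlier Results and Their Limitations

Levin, Newman, and Haber [2008] treat profile repair as a minimum-cost flow problem. He et al. [2022] add a connectivity rule and prove that it makes the primary objective APX-hard. They address the secondary objective by splitting flow evenly and by rebalancing subgraphs of dangling blocks, without a general optimality guarantee.

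For the related Connected Flow problem, which has linear costs, Mannens et al. [2021] give a $|V|^{O(\mathrm{tw})}$-time algorithm and a matching lower bound under the Exponential Time Hypothesis. That problem is thus polynomial at every fixed treewidth, and one might expect the same of PIP. We know of no earlier lower bound for PIP at fixed treewidth.

### 2.2 Optimization Model

We use the model of He et al. [2022]. The input is a directed graph $G=(V,E)$ with an entry $s^*$ and one or more exits. A block $v$ either has a weight $w(v)\in\mathbb N$, its sample count, or is dangling. An edge has a rational probability $w(u,v)\ge0$, and the probabilities leaving a non-exit block sum to one. Treewidth refers to the underlying undirected graph.

**Constraints.** A *solution* is a map $f:V\cup E\to\mathbb N$, as in the output specification of `profi`. The count of a block equals its inflow, except at the entry, and equals its outflow, except at the exits. Every block with a positive count must lie on a walk from the entry to an exit along edges with positive counts.

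**Objectives.** The primary objective, $cost(V)$, sums $|f(v)-w(v)|$ or its square over the non-dangling blocks. Increases and decreases are weighted by constants $k_{inc}$ and $k_{dec}$, which we take to be positive rationals. Our results hold for all of these choices. The secondary objective is

$$cost(E)=\sum_{(u,v)\in E}|p(u,v)-w(u,v)|,\qquad p(u,v)=\frac{f(u,v)}{f(u)},$$

where $p(u,\cdot)$ is uniform if $f(u)=0$. A solution is *optimal* if it minimizes $cost(V)$ and, subject to that, $cost(E)$.

A solution with $cost(V)=0$ is *faithful*. Plain instances have faithful solutions, so for them the task is to minimize $cost(E)$ over faithful solutions. Note that a block with one successor contributes nothing to $cost(E)$.

## 3 FROM EQUATIONS TO RATIOS

We start from the theorem of Matiyasevich [1970]: no algorithm decides whether a given $D\in\mathbb Z[x_1,\dots,x_k]$ has an integer zero. We call $D$ *solvable* if it has one.

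Several constants below are chosen sufficiently large or small. Whenever the reduction needs such a constant, the required estimate is a first-order statement about real numbers. A suitable value can therefore be found by search, using the decision procedure of Tarski [1951].

### 3.1 One Shared Variable

The first step removes all direct interaction between the unknowns. One integer $z$ encodes all of them, and each summand recovers from $z$ the single number that it needs.

**Lemma 3.1.** *Given $D$, one can compute $P_1,\dots,P_m\in\mathbb Q[z,z^{-1},u]$ and an integer $z_1$ with the following properties.*

*(a) If $D$ is not solvable, then $\sum_jP_j(z,u_j)\ge1$ for all integers $z\ge z_1$ and $0\le u_j\le z$.*

*(b) If $D$ is solvable, then $\sum_jP_j(z,u_j)\to-1$ along a sequence of integer points in which $z\to\infty$, $z$ is odd, every $u_j$ is even, and $0\le u_j=O(z^{1/3})$.*

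*Proof.* Replace $D(x)$ by $\prod_{\pi\in\{0,1\}^k}D(x+\pi)$. This preserves solvability, and a solvable $D$ now has zeros with every pattern of parities.

**Separating the unknowns.** Let $t=(t_0,\dots,t_{k-1})$, write $t_k=z$, and put

$$P(z,t)=2D\big(t_1-t_0^3,\;t_2-t_1^3,\;\dots,\;t_k-t_{k-1}^3\big)^2-1 .$$

Apply the polarization identity

$$y_1\cdots y_r=\frac1{r!}\sum_{\emptyset\ne S\subseteq\{1,\dots,r\}}(-1)^{r-|S|}\Big(\sum_{i\in S}y_i\Big)^r$$

to every non-constant monomial in $t$. This gives a finite set $\mathcal E\subset\mathbb N^k\setminus\{0\}$ and polynomials $p_e\in\mathbb Q[z,u]$ with

$$P(z,t)=\sum_{e\in\mathcal E}p_e(z,e\cdot t).\tag{1}$$

We include all unit vectors in $\mathcal E$, and assign the terms that do not involve $t$ to one of them.

**A penalty for wrong values.** Let $q=3^k$ and $\zeta=z^{1/q}>0$. We want to force $t_i\approx\zeta^{3^i}$. For $e\in\mathcal E$ define

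$$A_e(y)=\sum_{i=0}^{k-1}e_iy^{3^i},\qquad N_e(z,u)=\prod_{\omega^q=1}\big(u-A_e(\omega\zeta)\big).$$

The product is the resultant of $y^q-z$ and $u-A_e(y)$ with respect to $y$, so $N_e\in\mathbb Z[z,u]$. Write $\epsilon=u-A_e(\zeta)$.

For each $\omega$, consider the polynomial $A_e(\omega y)-A_e(y)$. If it is zero, the corresponding factor of $N_e$ equals $\epsilon$. Let $r\ge1$ be the number of such $\omega$.

Otherwise the polynomial has some degree $d_\omega=3^i$ and leading coefficient $e_i(\omega^{3^i}-1)$. This coefficient is not real, because $\omega^{3^i}\neq1$ is a root of unity of odd order. Hence, for large $z$ and all real $u$,

$$|u-A_e(\omega\zeta)|\ge|\operatorname{Im}A_e(\omega\zeta)|=\Omega(\zeta^{d_\omega}).$$

The same factor is $O(\zeta^{d_\omega})$ when $|\epsilon|\le1$.

Let $d$ be the sum of the degrees $d_\omega$, and put $Q_e=N_e^{2q}/z^{2d}\ge0$. For large $z$ we have shown that

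$$Q_e=\Omega(\epsilon^{2qr})\ \text{ for all real }u,\qquad Q_e=O(\epsilon^{2qr})\ \text{ if }|\epsilon|\le1.\tag{2}$$

Choose a positive integer $\mu$ larger than the total degree of every $p_e$. The required functions, indexed by $\mathcal E$, are

$$P_e=p_e+(zQ_e)^\mu .$$

**Proof of (a).** Let $\eta=1/(1+\max_e\|e\|_1)$. Suppose first that $|u_e-A_e(\zeta)|\ge\eta$ for some $e$. By (2), its penalty $(zQ_e)^\mu$ is $\Omega(z^\mu)$. The other penalties are non-negative, and $\sum_e|p_e(z,u_e)|=O(z^{\mu-1})$. So the sum is at least 1 for large $z$.

Otherwise $|u_e-A_e(\zeta)|<\eta$ for all $e$. Let $t_i$ be the value $u_e$ at the $i$-th unit vector. Then $|t_i-\zeta^{3^i}|<\eta$, and for every $e$,

$$|u_e-e\cdot t|<\eta(1+\|e\|_1)\le1.$$

Both numbers are integers, so they are equal. By (1), the sum is at least $P(z,t)\ge1$.

**Proof of (b).** Fix a zero $x$ of $D$ with $x_1,\dots,x_{k-1}$ even and $x_k$ odd. Let $t_0\to\infty$ through even integers, and set

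$$t_i=t_{i-1}^3+x_i,\qquad z=t_k,\qquad u_e=e\cdot t.$$

The parities and sizes are as required, and $P(z,t)=-1$.

For $i<k$, the recurrence gives $z=t_i^{3^{k-i}}\big(1+O(t_i^{-3})\big)$. Taking roots, we get $\zeta^{3^i}=t_i+O(t_i^{-2})$. Hence $u_e-A_e(\zeta)=O(\zeta^{-2})$, and (2) gives $Q_e=O(z^{-4})$. All penalties therefore tend to zero. □

### 3.2 From Polynomials to Reciprocals

A control-flow graph will give us reciprocals of counts, so we next replace polynomials by sums of reciprocals. The error must be non-negative everywhere, so that it cannot create false solutions. For $R\ge1$, let

$$\mathcal A=\{1,3,\dots,2R+1\},\qquad\Gamma=\{0,2,\dots,2R\}.$$

**Lemma 3.2.** *Let $\Pi\in\mathbb Q[X,Y]$ have total degree less than $R$. There are $\delta>0$ and a rational linear combination $\Phi$ of the functions $1/(a+X-\gamma Y)$, for $a\in\mathcal A$ and $\gamma\in\Gamma$, such that*

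$$0\le\Phi-\Pi\le O\big((X+Y)^R\big)\qquad\text{on }[0,1]\times[0,\delta].$$

*Proof.* The Taylor coefficient of $X^{n-l}Y^l$ in $1/(a+X-\gamma Y)$ is $(-1)^{n-l}\binom nl a^{-n-1}\gamma^l$. Consider the matrix $(a^{-n-1}\gamma^l)$ with rows $(n,l)\in\{0,\dots,R\}^2$ and columns $(a,\gamma)$. It is a Kronecker product of two invertible Vandermonde-type matrices. We can therefore prescribe all Taylor coefficients up to degree $R$. Choose a combination

$$\Phi_1=\Pi+X^R+Y^R+O\big((X+Y)^{R+1}\big).$$

For a small enough $\delta\le1/(4R)$, we have $\Phi_1\ge\Pi$ on $[0,\delta]^2$. All denominators are at least $1/2$ on $[0,1]\times[0,\delta]$.

By partial fractions, $\Phi_2=X^R/\prod_{a\in\mathcal A}(a+X)$ is also an allowed combination. It is non-negative for $X\ge0$ and bounded away from zero for $X\in[\delta,1]$. So for a large integer $\lambda$, the function $\Phi=\Phi_1+\lambda\Phi_2$ is at least $\Pi$ on the whole rectangle. Finally, $\Phi-\Pi$ is bounded on the rectangle and is $O((X+Y)^R)$ near the origin. □

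**Lemma 3.3.** *Given $D$, one can compute positive integers $m,R,C,z_0$ and integers $c_{ja\gamma}$ such that*

$$F(z,\mathbf u)=\sum_{j=1}^m\sum_{a\in\mathcal A}\sum_{\gamma\in\Gamma}\frac{c_{ja\gamma}}{az+u_j-\gamma}$$

*has the following properties on the domain $z\ge z_0$, $\mathbf u\in[0,z]^m$.*

*(a) At all real points, $F(z,\mathbf u)\ge-C/z^2$ and $F(z,\mathbf 0)\le C/z^2$.*

*(b) If $D$ is not solvable, then $F>0$ at all integer points.*

*(c) If $D$ is solvable, then $F<0$ at integer points with arbitrarily large odd $z$ and all $u_j$ even.*

*Proof.* Take the $P_j$ from Lemma 3.1. Choose $K\ge2$ with $K\ge i+l+2$ for every monomial $u^iz^l$ that occurs in them. Then

$$z^{-K}P_j(z,u)=z^{-1}\Pi_j(u/z,1/z)$$

for a polynomial $\Pi_j$, and this quantity is $O(z^{-2})$ in absolute value for $0\le u\le z$.

Choose $R\ge2K$ larger than all degrees of the $\Pi_j$, and let $\Phi_j$ be given by Lemma 3.2. Let $\kappa>0$ be a common denominator of the coefficients in these combinations. Then $F=\kappa z^{-1}\sum_j\Phi_j(u_j/z,1/z)$ has the required form. For large $z$,

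$$0\le F-\kappa z^{-K}\sum_jP_j(z,u_j)\le O\Big(z^{-1}\sum_j\Big(\frac{u_j+1}z\Big)^R\Big).$$

This gives (a) and, with Lemma 3.1(a), also (b). Along the sequence of Lemma 3.1(b), the error is $O(z^{-1-2R/3})=o(z^{-K})$, which gives (c). □

## 4 IMPLEMENTATION IN A CONTROL-FLOW GRAPH

We now build a plain instance whose cost follows $F$. Fix the data of Lemma 3.3, and put $L=2R+1$ and $\alpha=m(L+2)+1$. Choose an odd integer

$$b\ge\alpha\cdot\max\Big(z_0,\;4R,\;4\sum|c_{ja\gamma}|,\;4\alpha^2C\Big).\tag{3}$$

Throughout this section, all predictions are uniform, and blocks are dangling unless a weight is given.

### 4.1 Measuring a Count

A *statement* is an acyclic subgraph with one way in and one way out. For a statement $S$, let $\mathrm{val}_S(n)$ be its least contribution to $cost(E)$ when $n$ units pass through it and all its weights are met. The value is $\infty$ if the weights cannot be met. Values add under sequencing, written $S;S'$, and $S^r$ denotes $r$ copies of $S$ in sequence.

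We use three basic statements.

- $\mathsf{Pin}(\gamma)$ is a single block of weight $\gamma$ if $\gamma\in\{0,1\}$. For larger $\gamma$, it is a branch into $\gamma$ blocks of weight 1, which then rejoin. Its value is 0 at $n=\gamma$ and $\infty$ elsewhere.
- $\mathsf{Coin}$ is an `if/else` with two dangling arms. Splitting $n>0$ as $n_1+n_2$ costs $|n_1-n_2|/n$. So its value is $1/n$ for odd $n$ and 0 for even $n$.
- $\mathsf{Skip}(\gamma,S)$ is an `if/else` with arms $\mathsf{Pin}(\gamma)$ and $S$. It requires $n\ge\gamma$. For such $n>0$, its value is $|1-2\gamma/n|+\mathrm{val}_S(n-\gamma)$.

For an integer $c>-2b$ and an even $\gamma\ge0$, define

$$\mathsf{Meter}(c)=\mathsf{Skip}\big(b,\mathsf{Coin}^{2b+c}\big);\ \mathsf{Coin}^{2b+c},$$

$$\mathsf{Meter}(c,\gamma)=\mathsf{Meter}(2\gamma);\ \mathsf{Skip}\big(\gamma,\mathsf{Meter}(c)\big).$$

**Lemma 4.1.** *$\mathsf{Meter}(c)$ requires $n\ge b$. Its value is at least $1+c/n$, with equality for odd $n\ge2b$.*

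*$\mathsf{Meter}(c,\gamma)$ requires $n-\gamma\ge b$. Its value is at least $3+c/(n-\gamma)$, with equality for odd $n\ge2b+2\gamma$.*

*Proof.* Since $b$ is odd, exactly one of $n-b$ and $n$ is odd. The coins in $\mathsf{Meter}(c)$ therefore have total value at least $(2b+c)/n$, with equality for odd $n$. The branch of the $\mathsf{Skip}$ costs at least $1-2b/n$, with equality for $n\ge2b$. Adding these proves the first claim.

For the second claim, add the bounds $1+2\gamma/n$, $\;1-2\gamma/n$, and $1+c/(n-\gamma)$ for its three parts. All three are attained under the stated conditions. □

### 4.2 The Dispatch Loop

The instance $I_D$ is shown in Figure 1. The entry has weight 1 and leads to the loop header $h$, which is a `switch` with $\alpha$ cases. The cases form $m$ *lanes* and one *exit lane*.

```
while (1) switch (...) {          // header h
  // lane j, repeated for j = 1, ..., m
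  case _: ...;                    // cases fall through
  case _: ...;
  case _: switch (...) {          // selector
            case _:  Pin(0); break;
            case _:  continue;
            default: break;
          }
          S(j,1);
  case _: S(j,2);
     ...
  case _: S(j,L); break;

  // exit lane
  default: Meter(2); if (...) return;
}
```

Fig. 1. The instance $I_D$. Case labels and branch conditions are irrelevant to PIP.

In lane $j$, three cases fall through into a three-way branch, the *selector*. One of its arms goes back to $h$. The other two lead to the statement $S_{j,1}$, and one of these two has weight 0.

The statements $S_{j,1},\dots,S_{j,L}$ follow in sequence, and the last one leads back to $h$. Each $S_{j,a}$ with $a\ge2$ also receives one edge from $h$. For odd $a$, the statement $S_{j,a}$ is the sequence of all $\mathsf{Meter}(c_{ja\gamma},\gamma)$ with $\gamma\in\Gamma$. For even $a$, it is a single block.

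The exit lane consists of $\mathsf{Meter}(2)$ followed by a two-way branch. One arm goes back to $h$. The other is the unique exit, which has weight 1.

Every statement is series-parallel. After series and parallel reductions inside the statements and selectors, deleting $h$ leaves a forest, so the reduced graph has treewidth at most two. Undoing these reductions preserves that bound. Moreover, $G-h$ is acyclic, so no count in a solution exceeds $f(h)$.

Put $\theta=2+m\big(\tfrac23+3(R+1)^2\big)$.

**Lemma 4.2.** *Let $z\ge3b$ be odd and let $u_1,\dots,u_m\in[0,z]$ be even. Then $I_D$ has a faithful solution with $cost(E)=\theta+F(z,\mathbf u)$, in which every edge out of $h$ has count $z$.*

*Proof.* Suppose a selector has count $\sigma>0$ and passes $y$ units to $S_{j,1}$. Its cost is

$$\tfrac13+\big|\tfrac y\sigma-\tfrac13\big|+\big|\tfrac23-\tfrac y\sigma\big|=\tfrac23+\tfrac2\sigma\operatorname{dist}\big(y,[\tfrac\sigma3,\tfrac{2\sigma}3]\big).\tag{4}$$

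Send $z$ units along every edge out of $h$, at no cost. Let selector $j$ pass $z+u_j$ of its $3z$ units, at cost $2/3$. Then $S_{j,a}$ has count $az+u_j$. For odd $a$, this count is odd and at least $3b\ge2b+4R$, so every meter can attain its bound in Lemma 4.1. The exit lane costs $(1+2/z)+(1-2/z)=2$. The total is $\theta+F(z,\mathbf u)$.

All but one of the units return to $h$, so flow is conserved. The solution is connected, because $h$ lies on a positive walk from the entry to the exit and $G-h$ is acyclic. □

In particular, $I_D$ is plain. We next show that other solutions gain nothing by departing from this pattern.

Given a faithful solution $f$, let $H=f(h)$ and $z=H/\alpha$. The exit lane forces $H\ge b$, so (3) gives $z\ge\max(z_0,4R,4\alpha^2C)$. Let $\sigma_j$ be the count of selector $j$, and let $y_j\ge b$ be the count of $S_{j,1}$. Define the *defect* of $f$ as

$$\Delta=\sum_{(h,v)\in E}|f(h,v)-z|+\sum_{j=1}^m\delta_j,\qquad\delta_j=\operatorname{dist}\big(y_j,[\tfrac{\sigma_j}3,\tfrac{2\sigma_j}3]\big).$$

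Every term is a multiple of $1/\alpha$ or of $1/3$, so either $\Delta=0$ or $\Delta\ge1/\alpha$. The solutions constructed in Lemma 4.2 have defect zero.

**Lemma 4.3.** *Let $f$ be a faithful solution of $I_D$.*

*(a) If $\Delta=0$, then $z$ is an integer and $cost(E)\ge\theta+F(z,\mathbf u)$ for some integer vector $\mathbf u\in[0,z]^m$.*

*(b) If $\Delta>0$, then $cost(E)\ge\theta+\Delta/(4H)$.*

*Proof.* Let $u_j$ be the point of $[0,z]$ nearest to $y_j-z$. Then

$$|y_j-z-u_j|=\operatorname{dist}(y_j,[z,2z])\le\delta_j+|\sigma_j-3z|.$$

Here $\sigma_j$ is the total count of three edges out of $h$. The count $n_{ja}$ of $S_{j,a}$ is $y_j$ plus the counts of $a-1$ other edges out of $h$. Therefore

$$|n_{ja}-(az+u_j)|\le\Delta.\tag{5}$$

The branch at $h$ costs $\sum_v|f(h,v)-z|/H$. By (4), selector $j$ costs at least $2/3+\delta_j/H$. The exit lane costs at least 2. With Lemma 4.1, we obtain

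$$cost(E)\ge\theta+\frac\Delta H+\sum_{j,a,\gamma}\frac{c_{ja\gamma}}{n_{ja}-\gamma}.$$

We have $n_{ja}-\gamma\ge b$ and $az+u_j-\gamma\ge z-2R\ge z/2$. By (5) and (3), the last sum differs from $F(z,\mathbf u)$ by at most

$$\sum|c_{ja\gamma}|\cdot\frac{2\Delta}{bz}\le\frac\Delta{2H}.$$

Hence $cost(E)\ge\theta+F(z,\mathbf u)+\Delta/(2H)$.

If $\Delta=0$, then $z$ is the count of an edge and $u_j=y_j-z$. These are integers, which proves (a). If $\Delta>0$, then

$$\frac\Delta{4H}\ge\frac1{4\alpha^2z}\ge\frac C{z^2}\ge-F(z,\mathbf u)$$

by Lemma 3.3(a), which proves (b). □

### 4.3 Existence of an Optimum

**Theorem 4.4.** *If $D$ is solvable, then $I_D$ has an optimal solution, and that solution has $cost(E)<\theta$. Otherwise, all faithful solutions have $cost(E)>\theta$, and none is optimal. In particular, it is undecidable whether a plain instance has an optimal solution.*

*Proof.* Suppose $D$ is not solvable. By Lemmas 4.3 and 3.3(b), every faithful solution costs more than $\theta$. By Lemma 4.2 with $\mathbf u=\mathbf 0$ and Lemma 3.3(a), the costs come arbitrarily close to $\theta$. So the infimum is not attained.

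Suppose $D$ is solvable. By Lemmas 3.3(c) and 4.2, some faithful solution costs $\theta-\eta$ with $\eta>0$. By Lemmas 4.3 and 3.3(a), every faithful solution that is at least as good has $\Delta=0$ and $C/z^2\ge\eta$. This bounds $H$, and hence all counts. There are finitely many such solutions, so one of them is optimal. □

### 4.4 Instances That Have an Optimum

One might suspect that undecidability comes only from an infimum that is not attained. To rule this out, we add a known solution whose cost is exactly the threshold.

**Theorem 4.5.** *Consider the plain instances that have an optimal solution.*

*(a) No algorithm computes an optimal solution for all of them.*

*(b) No algorithm decides, given such an instance and a solution, whether the solution is optimal.*

*(c) For every computable function $g$, there is such an instance in which every optimal solution has a count larger than $g(|V|)$.*

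*Proof.* Let $B=3b$. The faithful solutions of $I_D$ with $\Delta=0$ and $z=B$ form a finite non-empty set. Compute a cheapest one, and write its cost as $\theta+\rho$. By Lemmas 4.2 and 3.3(a), $\rho\le C/B^2<1$.

If $\rho\le0$, then Theorem 4.4 already tells us that $D$ is solvable. So assume $\rho>0$, and write $1-\rho=r/s$ with positive integers $r$ and $s$.

**A discount at count $B$.** Let $\mathsf{Trap}(d)$ be a branch into $d$ blocks that rejoin, all but one of which have weight 0. Its value is 0 at $n=0$ and $2-2/d$ at every $n>0$. Let

$$\mathsf{Gate}(S)=\mathsf{Meter}(2B);\ \mathsf{Skip}(B,S),$$

where $S$ is a sequence of traps. A gate requires $n\ge B$. By Lemma 4.1, its value at $n=B$ is $3+1=4$. For $n>B$, its value is at least $2+\mathrm{val}_S(1)$, with equality for odd $n\ge2B$. Now put

$$T=\mathsf{Gate}\big(\mathsf{Trap}(2)^3\big);\ \mathsf{Gate}\big(\mathsf{Trap}(2s)\big)^r,\qquad\tau=5+r\big(4-\tfrac1s\big).$$

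Then $\mathrm{val}_T(B)=4+4r=\tau-\rho$. For $n>B$ we have $\mathrm{val}_T(n)\ge\tau$, with equality for odd $n\ge2B$.

**The new instance.** Insert $T$ at the start of the exit lane to obtain a plain instance $I'_D$. A faithful solution of $I'_D$ consists of a faithful solution $f$ of $I_D$, whose exit lane has count $n\ge B$, together with a flow through $T$. The solution computed above extends to a solution $f_0$ of cost $\theta+\tau$.

We claim that no faithful solution with $n=B$ is cheaper than $f_0$. It suffices to show that $f$ costs at least $\theta+\rho$. If $\Delta=0$, then $z=B$, and this holds by the definition of $\rho$. If $\Delta>0$, then

$$\Delta\ge\max(1/\alpha,\;z-B)\ge\frac z{2\alpha B},$$

where the first term suffices for $z\le2B$ and the second for $z>2B$. By Lemma 4.3(b) and (3), the cost of $f$ exceeds $\theta$ by at least

$$\frac1{8\alpha^2B}\ge\frac C{B^2}\ge\rho.$$

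This proves the claim.

If $D$ is not solvable, then by Theorem 4.4 every faithful solution with $n>B$ costs more than $\theta+\tau$. Hence $f_0$ is optimal.

If $D$ is solvable, then Lemmas 3.3(c) and 4.2, applied with $z\ge2B$, give a solution of cost $\theta+\tau-\eta$ with $\eta>0$. Every faithful solution that is at least as good has $n>B$, so its part $f$ costs at most $\theta-\eta$. As in Theorem 4.4, there are finitely many such solutions. Hence an optimum exists, and $f_0$ is not optimal.

Thus $I'_D$ always has an optimal solution, and $f_0$ is optimal exactly when $D$ is not solvable. This proves (b). Comparing the cost of a computed optimum with $\theta+\tau$ proves (a). If (c) failed for some $g$, then searching all solutions with counts at most $g(|V|)$ would contradict (a). □

The loop serves only to leave $f(h)$ unbounded. A dangling entry has the same effect.

**Corollary 4.6.** *The undecidability in Theorem 4.4 and all parts of Theorem 4.5 remain true if, in the definition of a plain instance, the function is loop-free and the entry is dangling.*

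*Proof.* Delete the old entry and make $h$ the entry. Redirect every remaining edge into $h$ to a new dangling exit of its own, which corresponds to a `return`. The graph is now acyclic, and its treewidth is still at most two. The faithful solutions of the two instances are in a bijection that preserves $cost(E)$. □

## 5 WHAT REMAINS COMPUTABLE

For an arbitrary instance $I$, let $\mathrm{OPT}_E$ be the infimum of $cost(E)$ over the solutions that minimize $cost(V)$. Two short arguments show how well it can be approached.

**Theorem 5.1.** *Given $I$ and a rational $0<\varepsilon<1$, one can find a solution with minimum $cost(V)$ and $cost(E)\le\mathrm{OPT}_E+\varepsilon$ in time $2^{\mathrm{poly}(|I|,\log(1/\varepsilon))}$.*

*If the entry is not dangling and every cycle contains a non-dangling block, then an optimal solution exists and can be found in time $2^{\mathrm{poly}(|I|)}$.*

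*Proof.* The zero flow is a solution. In any solution that is no worse in $cost(V)$, the counts of non-dangling blocks have polynomially many bits. In particular, the minimum of $cost(V)$ is attained.

Take a minimizer $f$ with $cost(E)\le\mathrm{OPT}_E+\varepsilon/2$, and let $N=\lceil2|E|/\varepsilon\rceil$. Impose the following linear constraints on an integer vector $g$:

- $g$ obeys flow conservation and agrees with $f$ on non-dangling blocks;
- $g=0$ wherever $f=0$, and $g\ge1$ elsewhere;
- $i\cdot g(u)\le N\cdot g(u,v)\le(i+1)\cdot g(u)$ for each edge $(u,v)$ with $f(u)>0$, where $i=\lfloor Nf(u,v)/f(u)\rfloor$.

The vector $f$ satisfies this system. An integer linear system that has an integer solution has one whose size is polynomial in the size of the system [Papadimitriou 1981]. Such a $g$ has the same support as $f$, so it is connected, and it has the same $cost(V)$. Each of its branch probabilities is within $1/N$ of that of $f$, so its $cost(E)$ is at most $\mathrm{OPT}_E+\varepsilon$. It therefore suffices to enumerate all solutions of polynomial size and return the best.

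For the second statement, decompose a solution into entry-to-exit paths and cycles. Each of them contains a non-dangling block. So every count is at most the sum of the non-dangling counts, and enumeration applies again. □

Every solution has $cost(E)\le2|V|$. In general, polynomial time improves on this trivial additive error by at most a constant factor, unless P = NP.

**Theorem 5.2.** *There is $\delta>0$ such that it is NP-hard to distinguish $\mathrm{OPT}_E\le2^{-|V|}$ from $\mathrm{OPT}_E\ge2\delta|V|$. This holds for acyclic instances that have a sampled entry and a faithful solution.*

*Proof.* Consider three-dimensional matching on $3q$ elements, each of which lies in one, two, or three triples. For some $\eta>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\eta)q$ triples [Petrank 1994].

Create an exit of weight 1 for every element. For every triple, create a dangling block with edges of probability $1/3$ to its three elements. The entry has an edge of probability 0 to every triple block, and an edge of probability 1 to one further dangling exit. Thus $|V|\le8q$. Give the entry weight $W=6q\cdot2^{|V|}$.

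Faithful solutions exist, and in each of them the branch at the entry costs $6q/W=2^{-|V|}$. A triple block costs 0 if its count is 0 or 3, and at least $2/3$ if its count is 1 or 2. So a perfect matching gives total cost $2^{-|V|}$.

Conversely, the triple blocks with count 3 form a matching. If there are at most $(1-\eta)q$ of them, then at least $3\eta q/2$ triple blocks have count 1 or 2. The cost is then at least $\eta q\ge\eta|V|/8$. □

## 6 RELATED WORK

Jeroslow [1973] derived from Hilbert's tenth problem that integer programming with quadratic constraints is undecidable, and Köppe [2012] surveys later results of this kind. In those problems, polynomials can be written directly into the input. Hatami and Norine [2011] reduce Hilbert's tenth problem to inequalities between graph densities, using a dominant penalty term to control points outside the intended set. We use this general idea in Lemmas 3.1 and 4.3. Polarization and resultants are classical tools. To our knowledge, the reduction to a single shared variable and its realization by uniform branches are new.

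The secondary objective of PIP is a sum of absolute values of linear ratios. Continuous sum-of-ratios problems are known to be NP-hard [Freund and Jarre 2001; Matsui 1996], and Chermakani [2012] studies a variant with an asymptotically large parameter. These works allow general linear constraints, which PIP does not offer.

Two results on Markov chains are also close. Gillis and Van Dooren [2024] use linear programming to find a least perturbation of a chain that has a fully prescribed stationary distribution. This resembles PIP without dangling blocks, where the denominators are known once the block counts are fixed. Kiefer [2018] shows that the total variation distance of hidden Markov models can be approximated, although comparing it with a threshold is undecidable. Our results show the same contrast for PIP.

## 7 DISCUSSION AND CONCLUSION

We showed that PIP with both objectives and integer counts has no exact algorithm, even for goto-free functions of treewidth two. This does not conflict with the practical success of `profi`. Our instances are large and artificial, and the cost differences that encode an equation are tiny. By Theorem 5.1, those differences cannot have a computable positive lower bound.

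The results do show what a provable guarantee must change. One can accept an additive error in the branch objective. One can bound the counts, for example by ensuring that the entry and some block of every cycle are sampled. One can also allow real counts, for which existence and optimality are decidable by Tarski's theorem. Bounding the treewidth, by itself, is not enough.

Two questions remain open. Our construction uses `switch` fall-through and early jumps, and we do not know whether PIP is decidable for programs built only from sequencing, `if/else`, and `while`. We also do not know whether bounded treewidth allows a fixed additive error in $cost(E)$ to be achieved in polynomial time.
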